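# A Short Proof of the Local Convergence of USMEA on Product Unitary Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for games often have continuous families of fixed points. Habibi and Maghsudi showed that their Unitary Strategy Matrix Exponential Algorithm (USMEA) for quantum games converges near such a family under a spectral condition at a single point. The usual proof of a result of this kind splits the iteration into tangential and normal components and estimates them separately. In this paper, we prove the full theorem without splitting the iteration. We measure each point by the length of the path that follows its linearized orbit and then goes straight to the origin. This length is a norm, and one application of the mean value inequality shows that each sweep lowers it by at least one third of the distance moved. That inequality gives both an invariant neighborhood and convergence.

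## I. Introduction

When several players adjust their strategies in turn, a basic question is whether the process settles down. Near an isolated fixed point, it is enough that the linearized update has spectral radius below one. In a game with continuous symmetries, however, fixed points come in families and the linearization has the eigenvalue $1$. One must then exclude a drift along the family.

This situation arises in the quantum games introduced by Eisert *et al.* [1]. Habibi and Maghsudi studied a multiplayer version with mixed strategies, the Extended Eisert–Wilkens–Lewenstein (EEWL) game, and proposed USMEA to learn its strategies [2]. Their main convergence result for the joint dynamics is a local theorem near a manifold of fixed points [2, Theorem 7].

The principle behind that theorem is well known. Prüss *et al.* describe its continuous-time form as a folk theorem and prove it by a normal form, avoiding center manifolds [3]. Mescheder *et al.* give a version for $C^1$ maps in their study of adversarial training [4, Appendix A]. Together with [2], this is the closest earlier work. These proofs show that a normal component decays and then bound the accumulated tangential motion. Other arguments use extra structure. Oseledets *et al.* pass to the quotient by a symmetry group [5], and Jiang treats an iteration that is nonexpansive from the outset [6]. Neither property is assumed in [2].

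We combine two ideas from other settings. The first comes from the work of Beyn, Elsner, and Vladimirov on infinite matrix products [7], [8]. It relates linear trajectories of finite length to norms that decrease in proportion to each step. The second is to bound each step by the decrease of a nonnegative function, as in Caristi's fixed point theorem [9] and the arc-length Lyapunov tests of Bhat and Bernstein [10]. Our observation is that the norm built from the linear trajectories works unchanged for the nonlinear map, because the linearization error is small compared with the linear step.

**Our contributions:**

- We give a short, self-contained proof of [2, Theorem 7] under its original assumptions. Its only tools are the Jordan form and the mean value inequality.
- We obtain arbitrarily small invariant neighborhoods and a linear rate from the same estimates.
- Separately, we show by an example that the existence of a fixed point has to remain an assumption.

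Section II fixes the notation. Sections III and IV recall the game and the algorithm. Section V states the results and compares the proof with earlier ones, and Section VI concludes. The proofs are in the Supplementary Materials, Section S-I.

## II. Notations

This section collects the notation for quantum games and for local coordinates.

### A. Quantum game notations

Player $i\in\{1,\dots,N\}$ acts on the $i$-th factor of $\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_N}$. We write $\mathcal U(d_i)$ for the unitary group of that factor and $\operatorname{Tr}_{-i}$ for the partial trace over the other factors. The simplex of probability vectors with $m$ entries is $\Delta^{m-1}$. The softmax at temperature $T>0$ is $\sigma_T(\mathbf a)_j=e^{a_j/T}/\sum_k e^{a_k/T}$.

### B. Embedded submanifolds

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. By definition, an $l$-dimensional $C^1$ embedded submanifold has a *slice chart* at each of its points. This is a $C^1$ chart of the ambient manifold that sends the point to $0$ and in which the submanifold coincides with an $l$-dimensional linear subspace.

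## III. Model

In this section, we recall the EEWL game of [2]. It is specified by a density matrix $\rho_0$ and Hermitian payoff operators $\mathbf R_1,\dots,\mathbf R_N$ on $\mathcal H$. Player $i$ chooses actions $\mathbf U^{(i)}_1,\dots,\mathbf U^{(i)}_{m_i}\in\mathcal U(d_i)$ and a probability vector $\mathbf p^{(i)}$ over them. A joint strategy is thus a point $z$ of

$$
\mathcal M=\prod_{i=1}^N\Big(\mathcal U(d_i)^{m_i}\times\Delta^{m_i-1}\Big).
$$

The action profile $\mathbf j=(j_1,\dots,j_N)$ produces the state $\rho_{\mathbf j}=\mathbf U_{\mathbf j}\rho_0\mathbf U_{\mathbf j}^\dagger$, where $\mathbf U_{\mathbf j}=\bigotimes_i\mathbf U^{(i)}_{j_i}$. When player $i$ uses action $j$, the average state and the per-action payoff are

$$
\rho^{(i)}_j=\sum_{\mathbf j:\,j_i=j}\Big(\prod_{k\ne i}p^{(k)}_{j_k}\Big)\rho_{\mathbf j},
\qquad
\ell^{(i)}_j=\operatorname{Tr}\big(\mathbf R_i\rho^{(i)}_j\big).
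$$

## IV. USMEA Algorithm

In this section, we define the iteration map and record its regularity. Fix a temperature $T>0$ and step sizes $\eta_i>0$. The block map $\mathcal T_i$ first updates all actions of player $i$ by

$$
\mathbf U^{(i)}_j\leftarrow\exp\big(\eta_i\mathbf G^{(i)}_j\big)\mathbf U^{(i)}_j,
\qquad
\mathbf G^{(i)}_j=p^{(i)}_j\operatorname{Tr}_{-i}\big[\mathbf R_i,\rho^{(i)}_j\big].
$$

It then sets $\mathbf p^{(i)}\leftarrow\sigma_T(\boldsymbol\ell^{(i)})$, using the new actions. One sweep of USMEA is $\mathcal T=\mathcal T_N\circ\cdots\circ\mathcal T_1$.

**Remark 1.** The map $\mathcal T$ is smooth, since it is composed of real polynomial maps, matrix exponentials, and softmax functions. After a sweep, all probabilities are positive. Hence every fixed point lies in the interior of $\mathcal M$, where ordinary charts are available.

## V. Theoretical Analysis

In this section, we first state the convergence theorem and a rate. We then compare the proof with earlier ones. Finally, we discuss the existence of fixed points.

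**Theorem 1 (Local convergence of USMEA [2, Theorem 7]).** *Let $\mathcal M^{(\mathrm{FP})}\subset\mathcal M$ be a $C^1$ embedded submanifold consisting of fixed points of $\mathcal T$, and let $z^\star\in\mathcal M^{(\mathrm{FP})}$. Suppose that*

1. *$\mathcal M^{(\mathrm{FP})}$ has dimension $l$;*
2. *the eigenvalue $1$ of $D\mathcal T(z^\star)$ is semisimple with multiplicity $l$;*
3. *all other eigenvalues of $D\mathcal T(z^\star)$ have modulus less than $1$.*

*Then $z^\star$ has arbitrarily small open neighborhoods $\mathcal V$ such that, for every $z^{[0]}\in\mathcal V$, the iterates $z^{[k+1]}=\mathcal T(z^{[k]})$ stay in $\mathcal V$ and converge to a point of $\mathcal M^{(\mathrm{FP})}\cap\mathcal V$.*

For $l=0$, assumption 2 means that $1$ is not an eigenvalue.

**Corollary 1.** *In Theorem 1, one can choose $\mathcal V$, a chart, a norm $\|\cdot\|$, and $q<1$ such that the coordinates $x^{[k]}$ of every orbit in $\mathcal V$, with limit $x^\infty$, satisfy*

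$$
\|x^{[k+1]}-x^\infty\|\le q\,\|x^{[k]}-x^\infty\|\qquad\text{for all }k\ge0.
$$

**Remark 2.** The proofs use no property of USMEA beyond Remark 1. They apply to any $C^1$ self-map of a finite-dimensional manifold, and in particular to every order of the players.

**Comparison with earlier proofs:** The usual route decomposes the tangent space, writes the map in components $(u,v)$, and chooses a contracting norm for $v$. It then needs a nonlinear estimate for each component, geometric decay of $v$, and a summation of the increments of $u$. An induction must also keep the orbit in the region where the estimates hold.

Our proof has no components and only one nonlinear estimate. The spectrum is used only to identify the fixed vectors of the linearization and to make its powers converge geometrically. The invariant neighborhood is a ball, so no separate argument is needed to confine the orbit.

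**Remark 3.** The proof in [2] bounds the normal remainder by $c\|v\|^2$. This bound does not follow from smoothness and assumptions 1–3, as the map $(u,v)\mapsto(u,\,v/2+uv)$ shows. That proof also leaves the confinement of the orbit implicit. Both points can be repaired, and neither arises here.

Theorem 1 starts from a given fixed point. In [2, Theorem 6 and Remark 8], it is stated that one always exists, including when $m_i=1$. We do not use that statement, and it fails in this generality.

**Proposition 1.** *There is a two-player EEWL game with $d_1=d_2=2$ and $m_1=m_2=1$ in which $\mathcal T$ has no fixed point for any $\eta_1,\eta_2\in(0,\pi)$.*

## VI. Conclusion

In this paper, we reduced the local convergence of USMEA to a descent inequality for a norm defined by the linearized orbits. The argument covers isolated and non-isolated fixed points together and requires only $C^1$ regularity. Like the original theorem, it concerns a fixed temperature. Annealed temperatures and sufficient conditions for the existence of fixed points are left for future work.

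---

# Supplementary Materials

## S-I. Proofs and Additional Results

In this section, we first prove Theorem 1. That proof does not depend on the two that follow it.

**Proof of Theorem 1:**

Take any slice chart at $z^\star$. Then $\mathcal T$ becomes a $C^1$ map $F$ near $0\in\mathbb R^n$, and $\mathcal M^{(\mathrm{FP})}$ becomes an $l$-dimensional subspace $E$ whose points near $0$ are fixed by $F$. The matrix $A=DF(0)$ therefore fixes $E$ pointwise. By assumption 2, $E=\ker(A-I)$.

**Step 1: The norm.** By assumptions 2 and 3 and the Jordan form, $A^k$ converges geometrically to a matrix $A^\infty$. Define

$$
\|x\|=\sum_{k=0}^\infty\big|A^{k+1}x-A^kx\big|+\big|A^\infty x\big|.
$$

This is a convergent sum of seminorms. It is also the length of the path $x,Ax,A^2x,\dots,A^\infty x,0$, so $\|x\|\ge|x|$. Hence it is a norm. Replacing $x$ by $Ax$ deletes the first segment of the path:

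$$
\|Ax\|=\|x\|-|Ax-x|. \tag{S1}
$$

**Step 2: The linearization error.** Let $\bar x$ be the Euclidean orthogonal projection of $x$ onto $E$. Since $A-I$ vanishes on $E$ and is injective on $E^\perp$, there is a constant $\kappa\ge1$ such that

$$
\|x-\bar x\|\le\kappa\,|Ax-x|\qquad\text{for all }x\in\mathbb R^n. \tag{S2}
$$

Choose $r>0$ so small that, on the Euclidean ball $\{|w|<r\}$, the map $F$ is defined and $\|DF(w)-A\|\le1/(2\kappa)$ in the operator norm induced by $\|\cdot\|$. Put $\mathcal V=\{x:\|x\|<r\}$. For $x\in\mathcal V$, both $x$ and $\bar x$ lie in that Euclidean ball, and $F-A$ vanishes at $\bar x$. The mean value inequality gives

$$
\|F(x)-Ax\|\le\frac{1}{2\kappa}\|x-\bar x\|\le\frac12|Ax-x|. \tag{S3}
$$

**Step 3: Convergence.** Let $x\in\mathcal V$. By Eqs. (S1) and (S3), $\|F(x)\|\le\|x\|-\frac12|Ax-x|$. Since $|\cdot|\le\|\cdot\|$, Eq. (S3) also gives the first inequality in

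$$
|F(x)-x|\le\frac32|Ax-x|\le3\big(\|x\|-\|F(x)\|\big). \tag{S4}
$$

In particular, $F$ does not increase the norm, so $F(\mathcal V)\subset\mathcal V$. Along an orbit in $\mathcal V$, the right-hand side of Eq. (S4) telescopes:

$$
\sum_{k=0}^\infty\big|x^{[k+1]}-x^{[k]}\big|\le\frac32\sum_{k=0}^\infty\big|Ax^{[k]}-x^{[k]}\big|\le3\,\|x^{[0]}\|.
$$

The first sum is finite, so $x^{[k]}$ converges to a point $x^\infty$, and $\|x^\infty\|\le\|x^{[0]}\|<r$. The second sum is finite, so $Ax^\infty=x^\infty$. Thus $x^\infty\in E\cap\mathcal V$. Since $r$ can be taken arbitrarily small, the theorem follows. $\blacksquare$

**Proof of Corollary 1:**

We keep the notation above and use the standard argument for Fejér monotone sequences, as in the proof of [6, Theorem 4.1]. For $x\in\mathcal V$ and $y\in E$, we have $F(x)-y=A(x-y)+(F(x)-Ax)$. Applying Eq. (S1) to $x-y$ and using Eq. (S3), we get

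$$
\|F(x)-y\|\le\|x-y\|-\frac12|Ax-x|. \tag{S5}
$$

Let $x=x^{[k]}$. By Eq. (S5) with $y=\bar x$, the later iterates and their limit are no farther from $\bar x$ than $x$ is. Hence, by Eq. (S2),

$$
\|x-x^\infty\|\le2\|x-\bar x\|\le2\kappa\,|Ax-x|.
$$

Now Eq. (S5) with $y=x^\infty$ gives the claim with $q=1-1/(4\kappa)$. $\blacksquare$

**Proof of Proposition 1:**

Let $\mathbf X,\mathbf Y,\mathbf Z$ be the Pauli matrices, and let $\rho_0$ be the projector onto $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Take $\mathbf R_1=\mathbf Z\otimes\mathbf Z$ and $\mathbf R_2=\mathbf X\otimes\mathbf Z$. The final state is $(\mathbf W\otimes\mathbf I)|\Phi\rangle$, where $\mathbf W=\mathbf U^{(1)}(\mathbf U^{(2)})^{\mathsf T}$. Write

$$
\mathbf W\mathbf Z\mathbf W^\dagger=a\mathbf X+b\mathbf Y+c\mathbf Z,\qquad a^2+b^2+c^2=1.
$$

The identity $\langle\Phi|\mathbf B\otimes\mathbf C|\Phi\rangle=\frac12\operatorname{Tr}(\mathbf B\mathbf C^{\mathsf T})$ shows that player 1 receives $c$ and player 2 receives $a$.

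Suppose that $\mathcal T$ has a fixed point. Each block changes only its own player's action, so $\exp(\eta_i\mathbf G^{(i)})=\mathbf I$ at this point for $i=1,2$. The matrix $\mathbf G^{(i)}$ is skew-Hermitian with trace norm at most $2\|\mathbf R_i\|_{\mathrm{op}}=2$. The eigenvalues of $\eta_i\mathbf G^{(i)}$ thus have modulus less than $2\pi$, which forces $\mathbf G^{(i)}=0$.

For skew-Hermitian $\mathbf K$, the derivative of player $i$'s payoff in the direction $\mathbf K\mathbf U^{(i)}$ is $-\operatorname{Tr}(\mathbf K\mathbf G^{(i)})=0$. Either player alone can move $\mathbf W$ along any smooth unitary curve, and so can rotate $(a,b,c)$ about any axis. Therefore $(a,b,c)$ is a critical point of both $c$ and $a$ on the unit sphere. This requires $c=\pm1$ and $a=\pm1$, a contradiction. $\blacksquare$
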